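# Identical Slices, Unequal Bids: The Exact Cost of Non-Uniform Autobidding in Replicated First-Price Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Deng, Mao, Mirrokni, Zhang and Zuo (NeurIPS 2024) study first-price markets in which value-maximizing autobidders choose one bid multiplier per slice. Under a regularity assumption that limits underbidding, they show that balanced slices protect welfare. We determine how far this protection extends for pure equilibria.

When the $s\ge2$ slices are exact copies of one another, we find the exact price of anarchy for every $s$, with no regularity assumption and any number of bidders. It is about $0.785$ for two slices and $\frac12+\frac38s^{-2/3}+O(1/s)$ in general. With the assumption it is exactly $\frac12+\frac1{2\sqrt s}$.

We also show that the balancedness guarantee is false without the assumption. If every bidder holds at least a $b$ fraction of every slice, the price of anarchy as $b\to0$ is $\frac12+(\frac38+o(1))b^{2/3}$ rather than $\frac12+\frac12\sqrt b$. The hard market has three bidders and two slices, and all of its equilibria are this inefficient.

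## 1 Introduction

A value-maximizing autobidder tries to win as much value as possible while paying no more than that value. In first-price auctions, efficiency depends on how many bid multipliers such a bidder controls. With one multiplier, equilibria are fully efficient [Deng et al., 2021]. With one per auction, half of the welfare can be lost [Deng et al., 2022, Liaw et al., 2023].

Following the experiments of Deng et al. [2024b], Deng et al. [2024a] analyze the intermediate case of one multiplier per *slice* of the market. Their guarantee improves with the *balancedness* of the slices. If each bidder accounts for at least a $b$ fraction of the optimal welfare of each slice, it gives a $(1+\sqrt b)/2$ fraction of the optimum. The result assumes *regularity*: a bidder may underbid on a slice only if it wins every auction there in which it has the highest value.

This leaves two questions about how far the result can be improved. First, what happens when the slices are as alike as possible, namely identical? This idealizes splitting traffic into random buckets, or splitting stationary traffic into days. Such slices carry no information, and their balancedness does not change with their number, so the known bound cannot measure the cost of the extra multipliers. Second, regularity was introduced to exclude pathological equilibria. Can it be dropped, at least for the best equilibrium of a market?

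### 1.1 Our Results

We answer both questions for pure equilibria. We write the price of anarchy (PoA) as a fraction of the optimal welfare.

- *Identical slices can cost almost half of the welfare.* We determine the exact PoA of markets with $s$ identical slices and any number of bidders, for every $s\ge2$. Theorem 1 does this without regularity and Theorem 2 with it. For $s\ge4$, the reciprocal of the unrestricted PoA is
$$1+\max_{0<x<1}\left(x-x\ln x-\frac{x}{(s-1)(1-x)}\right).$$

- *Balancedness is worth $b^{2/3}$, not $\sqrt b$.* Without regularity, the PoA of $b$-balanced markets is $\frac12+(\frac38+o(1))b^{2/3}$ as $b\to0$ (Theorem 3). In our hard market, equilibria exist and, for small $b$, every one of them violates the bound $(1+\sqrt b)/2$.

| Identical slices | $2$ | $3$ | $4$ | $7$ | $24$ | General $s$ |
|---|---|---|---|---|---|---|
| Nash equilibria | 0.785 | 0.691 | 0.648 | 0.595 | 0.541 | $\frac12+\frac38s^{-2/3}+O(1/s)$ |
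| Regular equilibria | 0.854 | 0.789 | 0.750 | 0.689 | 0.602 | $\frac12+\frac12s^{-1/2}$ |

### 1.2 Further Related Work

The closest work is Deng et al. [2024a]. We use their model and their observation that a bidder who overbids on a slice overpays for its own share of that slice. Without regularity, we know of no earlier guarantee above $1/2$ for either of our classes of markets.

Identical channels also appear in work on competing sellers. Aggarwal et al. [2023] study reserve prices for channels that each own a fraction of every impression. Aggarwal et al. [2024] obtain full efficiency on two identical first-price platforms, under a refinement that makes each advertiser use the same multiplier on both. Theorem 1 measures what can be lost when equal multipliers are not imposed.

Two more ingredients come from earlier work. Our constructions start from the familiar example in which surplus from an uncontested auction finances overbidding in another [Aggarwal et al., 2019, Deng et al., 2022, Liaw et al., 2023]. Integrating over threshold bids, and using competing bids that keep a bidder's surplus constant, come from the $1-1/e$ analysis for utility maximizers [Syrgkanis and Tardos, 2013, Hartline et al., 2014]. Filos-Ratsikas et al. [2026] and Kroll et al. [2026] show that this loss persists for utility maximizers with a single multiplier. For value maximizers, we balance these effects against the overpayment forced by slices, which produces the exponent $2/3$.

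## 2 Preliminaries

**Markets and slices.** There are finitely many bidders $i$ and auctions $j$, with values $v_{i,j}\ge0$. The auctions are partitioned into slices $S_1,\dots,S_s$. Bidder $i$ picks multipliers $\theta_{i,k}\ge0$ and bids $\theta_{i,k}v_{i,j}$ in each $j\in S_k$. The highest bidder wins and pays its bid, denoted $p_j$. Ties follow an arbitrary fixed priority order on the bidders.

The *rightful winner* $\mathsf{rw}(j)$ is the bidder with the highest value in $j$, with the same tie-breaking. Define
$$a_{i,k}=\sum_{j\in S_k:\ \mathsf{rw}(j)=i}v_{i,j},\qquad \mathsf{OPT}=\sum_{i,k}a_{i,k}.$$
We assume $\mathsf{OPT}>0$.

**Equilibria.** Let $w_i$ be the value that $i$ wins, let $\mathsf{pay}_i$ be its payment, and let $W=\sum_iw_i$. Given the others' bids, a strategy of $i$ is *feasible* if $\mathsf{pay}_i\le w_i$. A *Nash equilibrium* is a profile of feasible strategies in which no bidder has a feasible deviation of higher value.

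A strategy of $i$ is *regular* if, on every slice with $\theta_{i,k}<1$, bidder $i$ wins all auctions of which it is the rightful winner. In a *regular equilibrium*, each bidder plays a best strategy among those that are feasible and regular. This is the solution concept of Deng et al. [2024a].

The PoA of a class of markets is the infimum of $W/\mathsf{OPT}$ over its markets and their Nash equilibria. The *regular PoA* uses regular equilibria instead.

**Replicated and balanced markets.** A market is *$s$-replicated* if it has $s$ slices, all with the same matrix of values. Then $a_{i,k}=a_i$ does not depend on $k$, and our guarantees use only this property.

For $b\in(0,1/2]$, a market is *$b$-balanced* if $a_{i,k}\ge b\sum_{i'}a_{i',k}$ for all $i,k$. On this class, the guarantee of Deng et al. [2024a] is $(1+\sqrt b)/2$.[^1]

[^1]: At constant balancedness $b$, their Definition 4 evaluates to $\max_w\big(1-\sqrt{1-4(1-b)w(1-w)}\big)=1-\sqrt b$. They report $2/5$ at $b=1/2$, where this expression is $1-1/\sqrt2$. Nothing here depends on that value, and Lemma 3 derives the bound $(1+\sqrt b)/2$ directly.

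## 3 Tight PoA of First-Price Auctions with Identical or Balanced Slices

We first prove an inequality about a single bidder. All of our guarantees follow from it.

### 3.1 The Deficit Parametrization

Fix a profile of feasible strategies and a bidder $i$, whose index we omit. Let $V_k(t)$ be the value it would win on slice $k$ with multiplier $t$. This is nondecreasing in $t$. Call slice $k$ *low* if $\theta_k\le1$ and *high* otherwise.

**Definition 1** (Surplus and deficit). The bidder's surplus $\sigma$ and deficit $D$ are
$$\sigma=\sum_{k\text{ low}}(1-\theta_k)V_k(\theta_k),\qquad D=\sum_{k\text{ high}}(\theta_k-1)V_k(\theta_k).$$
Also let $U=\sum_{k\text{ high}}V_k(\theta_k)$ and $A=\sum_{k\text{ low}}a_k$.

Since $\mathsf{pay}=w-\sigma+D$, feasibility gives $D\le\sigma\le w-U$. In particular,
$$D>0\quad\Longrightarrow\quad 0<U\le w-D.\tag{1}$$

**Definition 2** (Shortfall and excess). Let
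$$I_i=\sum_{j:\ \mathsf{rw}(j)=i}(v_{i,j}-p_j)_+,\qquad E_i=\sum_{j:\ \mathsf{rw}(j)=i}(p_j-v_{i,j})_+.$$

Every auction has one winner and one rightful winner, so
$$\mathsf{OPT}=\sum_i(\mathsf{pay}_i+I_i-E_i).\tag{2}$$
Prices are at least the rightful winner's bid. Hence each high slice $k$ contributes at least $(\theta_k-1)a_k$ to the bidder's excess.

For $x,\alpha\ge0$, define
$$\varphi(x,\alpha)=\int_0^1\min\Big\{\alpha,\frac{x}{1-t}\Big\}\,dt.$$
This equals $x(1+\ln(\alpha/x))$ if $0<x\le\alpha$, equals $\alpha$ if $\alpha\le x$, and vanishes if $x=0$. It is homogeneous of degree one, and it is concave and nondecreasing in $\alpha$.

**Proposition 1.** *Every bidder satisfies the following.*

- *In a Nash equilibrium, $\mathsf{pay}+I\le w+\varphi(D,\min\{w,A\})$.*
- *In a regular equilibrium, $\mathsf{pay}+I\le w+\min\{D,A\}$.*

*Proof.* We must bound $\mathsf{pay}+I-w=I-\sigma+D$.

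An auction with positive shortfall lies in a slice with $\theta_k<1$, so $I\le A$. A regular bidder wins that auction at price $\theta_kv_j$, so it also has $I\le\sigma$. Together with $D\le\sigma$, this proves the second claim.

Now consider a Nash equilibrium and put $B=\min\{w,A\}$. For $t\in(0,1)$, let $Q(t)$ be the total value of the bidder's rightful auctions with $p_j<tv_j$. Then $I=\int_0^1Q(t)\,dt$. Define
$$X(t)=\sum_{k:\ \theta_k<t}V_k(\theta_k),\qquad Y(t)=\sum_{k:\ \theta_k<t}V_k(t).$$
An auction counted by $Q(t)$ lies in a slice with $\theta_k<t$, and multiplier $t$ would win it. Thus $Q(t)\le A$ and $Q(t)\le Y(t)$. Using multiplier $1$ everywhere is feasible, so $Y(t)\le\sum_kV_k(1)\le w$. Hence $Q(t)\le B$.

If $B\le D$, then $I-\sigma+D\le B=\varphi(D,B)$ and we are done. Assume $B>D$.

The difference $Y(t)-X(t)$ is the value gained by raising every multiplier below $t$ to $t$. It is nonnegative and nondecreasing. So for some $t_0\in[0,1]$, it is zero when $t<t_0$ and positive when $t>t_0$.

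For $t>t_0$ this deviation must be infeasible. Its value minus its payment is at least $(1-t)Y(t)-D$, so $Q(t)\le Y(t)<D/(1-t)$. For $t<t_0$ we have $Q(t)\le X(t)$, and
$$\int_0^{t_0}X(t)\,dt=\sum_{k:\ \theta_k<t_0}(t_0-\theta_k)V_k(\theta_k)\le t_0\sigma.$$
Since $D\le\sigma$, we have $t_0\sigma-\sigma+D\le t_0D$. Therefore
$$I-\sigma+D\le t_0D+\int_{t_0}^1\min\Big\{B,\frac D{1-t}\Big\}\,dt\le\varphi(D,B).$$
The last step holds because $\min\{B,D/(1-t)\}\ge D$ on $[0,t_0)$. $\square$

### 3.2 Efficiency under Replication and Balancedness

**Definition 3** (Replication ratio). For $s\ge2$, let $\kappa=1/(s-1)$ and
$$R(x,\alpha)=1+\varphi(x,\alpha)-\frac{\kappa\alpha x}{1-x}\qquad(0\le x<1,\ \alpha\ge0).$$
Call $(x,\alpha)$ *admissible* if $0<x<\alpha\le1$ and $R(x,\alpha)>(1+\kappa)\alpha$. Let $\rho_s$ be the supremum of $R$ over admissible pairs.

**Theorem 1** (Identical slices). *For every $s\ge2$, the PoA of $s$-replicated markets is exactly $1/\rho_s$. It is approached with $2s+1$ bidders. For $s\ge4$ we have $\rho_s=\max_{0<x<1}R(x,1)$, and*
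$$\frac1{\rho_s}=\frac12+\frac38s^{-2/3}+O(1/s).$$

**Theorem 2** (Identical slices with regularity). *For every $s\ge2$, the regular PoA of $s$-replicated markets is exactly $\frac12+\frac1{2\sqrt s}$. Moreover, for every $\eta\in(0,1/4)$, some $s$-replicated market with $s+1$ bidders has both Nash and regular equilibria, and every equilibrium of either kind has $W/\mathsf{OPT}\le(s+\sqrt s)/(2s-\eta)$.*

**Theorem 3** (Balanced slices). *Every Nash equilibrium of a $b$-balanced market has*
$$\frac W{\mathsf{OPT}}\ge\frac12+\frac38b^{2/3}-O(b).$$
*For all sufficiently small $b$, some $b$-balanced market with three bidders and two slices has a Nash equilibrium, and all of its Nash equilibria have*
$$\frac W{\mathsf{OPT}}\le\frac12+\frac38b^{2/3}+O(b^{5/6}).$$

The proofs are in Appendices A, B and C. We first discuss what the theorems say.

**Extra multipliers hurt even when they carry no information.** Identical slices let bidders take turns. Each bidder collects surplus on $s-1$ copies of the market and spends it on the remaining copy. In the markets of Theorem 2, no choice of equilibrium avoids the loss, although merging the copies would restore full efficiency. On the positive side, a small number of identical slices protects welfare however many bidders there are. Balancedness cannot do so, since $b\le1/n$ with $n$ bidders.

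**Regularity changes the exponent.** Informally, a bidder that spends one unit at multiplier $1/y$ receives value $y$ and wastes about $b/y$ on its own share. Under regularity, both terms pull $\mathsf{OPT}/W$ below $2$, and $y+b/y\ge2\sqrt b$.

Without regularity, the bidder may give up rightful auctions worth $y$ in order to keep the surplus that pays for its purchase. Competing bids totalling only $y^2/2$ are enough to make it do so. The tradeoff becomes $y^2/2+b/y\ge\frac32b^{2/3}$. For identical slices, $1/s$ plays the role of $b$.

**The scope of the constructions.** The examples in Theorems 2 and 3 bound every equilibrium. The example in Theorem 1 concerns the worst equilibrium and uses losing bids above value. We do not determine the exact worst case of the *best* Nash equilibrium in replicated markets.

## A Proof of Theorem 1

The theorem follows from Lemmas 1 and 2.

**Lemma 1.** *Every Nash equilibrium of an $s$-replicated market has $\mathsf{OPT}\le\rho_sW$. For $s\ge4$,*
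$$\rho_s=\max_{0<x<1}R(x,1)=2-\tfrac32s^{-2/3}+O(1/s).$$

*Proof.* For a bidder with $D_i>0$, put
$$x_i=D_i/w_i,\qquad\alpha_i=\min\{1,(s-1)a_i/w_i\}.$$
This bidder has a high slice, so $A_i\le(s-1)a_i$. By (1), $x_i<1$, and some high slice has
$$\theta_{i,k}-1\ge\frac{D_i}{U_i}\ge\frac{x_i}{1-x_i}.$$
Since $a_i\ge\kappa\alpha_iw_i$, we obtain
$$E_i\ge w_i\frac{\kappa\alpha_ix_i}{1-x_i}.\tag{3}$$
For a bidder with $D_i=0$, put $x_i=\alpha_i=0$. Proposition 1, (2) and (3) give
$$\mathsf{OPT}\le\sum_iw_iR(x_i,\alpha_i).\tag{4}$$
We also have
$$\sum_iw_i\alpha_i\le(s-1)\sum_ia_i=\frac{\mathsf{OPT}}{1+\kappa}.\tag{5}$$

**The case $s\ge4$.** Here $\kappa\le1/3$. Let $M=\max_{0\le x<1}R(x,1)$. We claim that $R\le M$ on $[0,1)\times[0,1]$.

If $x\le1-\kappa$, then $R$ is nondecreasing in $\alpha$, because
$$\frac{\partial\varphi}{\partial\alpha}=\min\{1,x/\alpha\}\ge x\ge\frac{\kappa x}{1-x}.$$
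If $x\ge1-\kappa$, then $R$ is nonincreasing in $x$, because
$$\frac{\partial\varphi}{\partial x}=\big(\ln(\alpha/x)\big)_+\le\frac{\alpha(1-x)}x\le\alpha\le\frac{\kappa\alpha}{(1-x)^2}.$$
This proves the claim, so (4) gives $\mathsf{OPT}\le MW$. Moreover,
$$M\ge R(1/2,1)=1+\frac{1+\ln2}2-\kappa>1+\kappa.$$
The maximizing pair is therefore admissible, and $\rho_s=M$.

For the asymptotics, use the expansion
$$\varphi(1-y,1)=1-\sum_{r\ge2}\frac{y^r}{r(r-1)}.\tag{6}$$
It shows that $R(1-y,1)$ equals $2+\kappa-y^2/2-\kappa/y$ minus a term in $[0,y^3/2]$. The minimum of $y^2/2+\kappa/y$ is $\frac32\kappa^{2/3}$, attained at $y=\kappa^{1/3}$. Hence $M=2-\frac32\kappa^{2/3}+O(\kappa)$, as required.

**The cases $s=2,3$.** Here $\kappa\in\{1,1/2\}$, and we also use (5). For $\lambda\in[0,1/2]$, let
$$c_\lambda(x)=\lambda+\frac{\kappa x}{1-x},\qquad \psi_\lambda(x)=-x\ln c_\lambda(x),\qquad\psi_\lambda(0)=0.$$
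We can write
$$\psi_\lambda(x)=x\ln(1-x)-x\ln\big(\lambda+(\kappa-\lambda)x\big).$$
The first term is strictly concave, and the second is concave because $\lambda\le\kappa$. The function is jointly continuous in $(\lambda,x)$, is positive for small $x>0$, and tends to $-\infty$ uniformly as $x\to1$. So it has a unique maximizer $x_\lambda\in(0,1)$, which is continuous in $\lambda$ and satisfies $c_\lambda(x_\lambda)<1$. Put $\alpha_\lambda=x_\lambda/c_\lambda(x_\lambda)>x_\lambda$.

For $x>0$, the maximum of $\varphi(x,\alpha)-c\alpha$ over $\alpha\ge0$ is $0$ if $c\ge1$. If $0<c<1$, it is $-x\ln c$, attained at $\alpha=x/c$. Consequently, for all $x\in[0,1)$ and $\alpha\ge0$,
$$R(x,\alpha)-\lambda\alpha\le1+\psi_\lambda(x_\lambda)=R(x_\lambda,\alpha_\lambda)-\lambda\alpha_\lambda.\tag{7}$$

Consider the continuous function $G(\lambda)=R(x_\lambda,\alpha_\lambda)-(1+\kappa)\alpha_\lambda$.

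- At $\lambda=0$, write $h=\psi_0(x_0)$. The first-order condition is $-\ln c_0(x_0)=1/(1-x_0)$. It gives $h=x_0/(1-x_0)$, $he^h=(s-1)/e$ and $\alpha_0=(s-1)/(1+h)$. Thus $h<0.4$ for $s=2$ and $h<0.5$ for $s=3$. In both cases $h<\kappa$ and $G(0)=1+h-s/(1+h)<0$.
- At $\lambda=1/2$, we have $c_\lambda(x)\ge1/(2(1-x))$, so $\alpha_\lambda\le1/2$. Since $R(x_\lambda,\alpha_\lambda)>1$, we get $G(1/2)>0$.

Choose $\lambda$ with $G(\lambda)=0$, and let $R^*=R(x_\lambda,\alpha_\lambda)=(1+\kappa)\alpha_\lambda$. By (4), (5) and (7),
$$\mathsf{OPT}\le\Big(1-\frac\lambda{1+\kappa}\Big)R^*W+\frac\lambda{1+\kappa}\mathsf{OPT}.$$
Hence $\mathsf{OPT}\le R^*W$.

It remains to show $R^*\le\rho_s$. Inequality (7) at $\lambda=0$ gives $R^*\le1+h<1+\kappa$, so $\alpha_\lambda<1$. Since $\partial R/\partial\alpha\le1<1+\kappa$, every sufficiently small decrease of $\alpha_\lambda$ gives an admissible pair. Continuity of $R$ finishes the proof. $\square$

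**Lemma 2.** *For every admissible $(x,\alpha)$, there are $s$-replicated markets with $2s+1$ bidders and Nash equilibria in which $\mathsf{OPT}/W$ is arbitrarily close to $R(x,\alpha)$.*

*Proof.* Choose a large integer $N$, and then a sufficiently small $\varepsilon>0$. For $r\in\{1,2,3\}$ and $\ell\in\{1,\dots,N\}$, set
$$\Theta_r=1+\frac{(1-r\varepsilon)x}{1-x},\qquad\delta=\frac{\kappa(\alpha-x)}N,\qquad\tau_\ell=1-\frac{\kappa x-3\varepsilon}{\kappa x+\ell\delta},$$
$$L=\delta\sum_\ell\tau_\ell,\qquad u=1-x-\kappa\alpha-\frac{(s-1)L}{\Theta_1},\qquad H=\Theta_3u.$$
As $\varepsilon\to0$ and $N\to\infty$, we have $\Theta_r\to1/(1-x)$ and
$$(s-1)L\to\int_x^\alpha(1-x/z)\,dz=\alpha-\varphi(x,\alpha).$$
Therefore
$$H\to1-\frac{\kappa\alpha}{1-x}-\alpha+\varphi(x,\alpha)=R(x,\alpha)-(1+\kappa)\alpha>0.\tag{8}$$
We may thus assume that $H>u>0$, that $\Theta_1>\Theta_2>\Theta_3>1$, and that $\varepsilon\Theta_1/\Theta_2<\tau_\ell<1$ for all $\ell$.

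**The market.** The bidders are $s$ *raiders*, $s$ *shadows* and one *victim*. Each slice contains the following auctions.

- For each raider $i$, a *private* auction worth $\kappa x$ to raider $i$.
- For each raider $i$, a set of $N$ *rungs*. Rung $\ell$ is worth $\delta$ to raider $i$ and $\tau_\ell\delta/\Theta_1$ to every other raider.
- One *prize*, worth $u$ to every raider and $H$ to the victim.

Shadow $i$ has $\varepsilon/2$ times the values of raider $i$. All other values are zero.

Each raider is the rightful winner of its private auction and its own rungs, which total $\kappa\alpha$ per slice. The victim is the rightful winner of the prize. Hence
$$\mathsf{OPT}=s\big((1+\kappa)\alpha+H\big).$$

**The profile.** Raider $k$ uses multiplier $\Theta_1$ on slice $k$ and $\varepsilon$ elsewhere. Shadow $k$ uses $2\Theta_2/\varepsilon$ on slice $k$ and $0$ elsewhere, so on slice $k$ it bids $\Theta_2$ times the values of raider $k$. The victim uses $1$ everywhere.

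On slice $k$, raider $k$ wins every auction it values, and shadow $k$ has the unique second-highest bid in each. The raider's value there is
$$\kappa\alpha+(s-1)L/\Theta_1+u=1-x,$$
and its deficit is $(1-\varepsilon)x$. On the other slices it wins only its private auctions, with total value $x$ and surplus $(1-\varepsilon)x$. Each raider is therefore feasible and has value $1$. So $W=s$, and (8) gives $\mathsf{OPT}/W\to R(x,\alpha)$.

**Deviations.** The victim and the shadows face a bid above their value in every auction they value. They cannot feasibly obtain positive value.

Now let raider $k$ deviate. Call value minus payment on a slice the raider's *net* on that slice. We use two facts.

(a) *On a slice $k'\ne k$, its net is at most $\kappa x$. If it wins one of its own rungs there, its net is at most $\kappa x-3\varepsilon$.*

A multiplier $t\ge1$ gives net at most zero. A multiplier $t<1$ can win only its private auction and its own rungs, since raider $k'$ outbids it in every other auction it values. If $\ell$ is the highest rung it wins, then $t\ge\tau_\ell$, and its net is at most $(1-\tau_\ell)(\kappa x+\ell\delta)=\kappa x-3\varepsilon$.

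(b) *On slice $k$, it either wins no value, or wins value $1-x$ with net at most $-(1-2\varepsilon)x$.*

The shadow's bids are proportional to the raider's values. So the raider beats the shadow in all auctions it values or in none, and beating it requires a multiplier of at least $\Theta_2$.

Suppose first that, on some slice $k'\ne k$, the raider wins the prize or another raider's rung. Raider $k'$ values that auction at least as much. So the deviator's multiplier exceeds $\Theta_1$, or it equals $\Theta_1$ and the deviator has priority over raider $k'$. It then wins everything it values on that slice, except possibly the rungs of raider $k'$. This value is at least
$$1-x-\frac L{\Theta_1}=(1-\kappa)(1-x)+\kappa(\kappa\alpha+u).$$
Its deficit on slice $k'$ is therefore at least $(1-\varepsilon)x(1-\kappa+\kappa^2\alpha)$, which exceeds $(1-\kappa)x$ for small $\varepsilon$. By (a) and (b), the other slices have total net at most $(s-2)\kappa x=(1-\kappa)x$. The deviation is infeasible.

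Otherwise, outside slice $k$ the raider gets value only from its private auctions and its own rungs. If it wins no value on slice $k$, its value is at most $(s-1)\kappa\alpha=\alpha\le1$. If it wins $1-x$ on slice $k$, it needs a rung elsewhere to exceed value $1$. By (a) and (b), its total net is then at most
$$x-3\varepsilon-(1-2\varepsilon)x<0.$$
So no feasible deviation increases its value. $\square$

## B Proof of Theorem 2

**The guarantee.** Define $x_i$ and $\alpha_i$ as in Lemma 1. Inequality (3) used only feasibility. Combining it with (2) and the second part of Proposition 1 gives
$$\mathsf{OPT}\le\sum_iw_i\Big(1+\min\{x_i,\alpha_i\}-\frac{\kappa\alpha_ix_i}{1-x_i}\Big).$$
For fixed $x$, the expression in parentheses is largest at $\alpha=0$ or at $\alpha=x$. At $\alpha=0$ it equals $1$. At $\alpha=x$, with $y=1-x$, it equals
$$2(1+\kappa)-(1+\kappa)y-\frac\kappa y\le2(1+\kappa)-2\sqrt{\kappa(1+\kappa)}=\frac{2\sqrt s}{\sqrt s+1}.$$
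Thus $W/\mathsf{OPT}\ge\frac12+\frac1{2\sqrt s}$.

**The market.** There are $s$ raiders and one victim. Each slice has, for each raider, an auction worth $1$ to that raider and zero to everyone else. It also has a prize worth $\sqrt s$ to every raider and $H=s-\eta>\sqrt s$ to the victim. So $\mathsf{OPT}=s(2s-\eta)$.

Let $\Theta=(s-\eta/2)/\sqrt s$. Since $(\Theta-1)(1+\sqrt s)<s-1$, we can fix $\varepsilon\in(0,1)$ with
$$(\Theta-1)(1+\sqrt s)\le(1-\varepsilon)(s-1).$$
A *raid on slice $k$* is the strategy that uses $\Theta$ on slice $k$ and $\varepsilon$ elsewhere. For a raider, it is feasible and regular against any bids.

**An equilibrium exists.** Let raider $k$ raid slice $k$, and let the victim use multiplier $1$. Every prize costs more than $H$, so the victim cannot improve.

To improve, a raider needs at least two prizes. Each slice where it wins a prize has deficit at least
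$$(H/\sqrt s-1)(1+\sqrt s)\ge s-1-2\eta.$$
Two such deficits exceed the surplus of at most $s-2$ available elsewhere. So the profile is both a Nash equilibrium and a regular equilibrium.

**Every equilibrium is inefficient.** Suppose the victim wins a prize in an equilibrium of either kind. By feasibility, it wins one at a price of at most $H$, say on slice $k$. At most $s-1$ prizes go to raiders, so some raider has none and has value at most $s$. Raiding slice $k$ would give it at least $s+\sqrt s$, a contradiction.

Hence $W\le s(s+\sqrt s)$. Letting $\eta\to0$ shows that the guarantee is tight. $\square$

## C Proof of Theorem 3

The theorem follows from Lemmas 3 and 4.

**Lemma 3.** *In a $b$-balanced market, every Nash equilibrium satisfies*
$$\frac{\mathsf{OPT}}W\le1+\max_{0\le x\le1}\Big(\varphi(x,1)-\frac{bx}{1-x+bx}\Big)\le2-\frac32b^{2/3}+3b.$$
*Every regular equilibrium satisfies $W/\mathsf{OPT}\ge(1+\sqrt b)/2$, as in Deng et al. [2024a].*

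*Proof.* Let $T_k$, $P_k$ and $E^k$ be the optimal welfare, total payment and total excess on slice $k$. Then $P_k\le T_k+E^k$. If some bidder uses a multiplier $\theta>1$ on this slice, then
$$E^k\ge b(\theta-1)T_k\ge b(\theta-1)(P_k-E^k).$$
Equivalently,
$$E^k\ge f(\theta)P_k,\qquad\text{where } f(\theta)=\frac{b(\theta-1)}{1+b(\theta-1)}.$$
Apply this to the largest multiplier on the slice. Since $f$ is increasing,
$$E^k\ge\sum_{i:\ \theta_{i,k}>1}g(\theta_{i,k})V_{i,k}(\theta_{i,k}),\qquad\text{where } g(\theta)=\theta f(\theta)=\theta-\frac\theta{1-b+b\theta}.$$
The function $g$ is convex on $[1,\infty)$, and $g(1)=0$.

Fix a bidder with $D>0$ and let $x=D/w$. Put weight $V_k(\theta_k)$ on each of its high multipliers. Put weight $w-D-U$ on the point $1$, which is nonnegative by (1). The total weight is $w-D$ and the weighted mean is $1/(1-x)$. Jensen's inequality gives
$$\sum_{k\text{ high}}g(\theta_k)V_k(\theta_k)\ge(w-D)\,g\Big(\frac1{1-x}\Big)=w\frac{bx}{1-x+bx}.$$
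Setting $x_i=0$ when $D_i=0$ and summing, we get
$$\sum_iE_i\ge\sum_iw_i\frac{bx_i}{1-x_i+bx_i}.$$
With (2) and Proposition 1, this proves the first inequality.

For the second, put $y=1-x$ and $z=y+b$. By (6),
$$\varphi(x,1)\le1-\frac{y^2}2\le1-\frac{z^2}2+2b.$$
Also,
$$\frac{bx}{1-x+bx}\ge\frac{b(1-y)}z\ge\frac bz-b.$$
The inequality now follows from $z^2/2+b/z\ge\frac32b^{2/3}$.

For a regular equilibrium, Proposition 1 replaces $\varphi(x,1)$ by $x$. For $0<x<1$, Cauchy–Schwarz gives
$$1+x-\frac{bx}{1-x+bx}=1+\frac{1-b}{1/x+b/(1-x)}\le1+\frac{1-b}{(1+\sqrt b)^2}=\frac2{1+\sqrt b}.$$
The bound also holds at $x=0$. $\square$

**Lemma 4.** *For all sufficiently small $b$, some $b$-balanced market with three bidders and two slices has a Nash equilibrium, and all of its Nash equilibria satisfy $W/\mathsf{OPT}\le\frac12+\frac38b^{2/3}+O(b^{5/6})$.*

*Proof.* Set
$$y=b^{1/3},\qquad N=\lceil1/y\rceil,\qquad\mu=y^{-1/2},\qquad\beta=(1+2y)b,\qquad u=y+b,$$
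$$\tau_\ell=\frac{\ell y}N+5\beta\quad(1\le\ell\le N),\qquad\Lambda=\frac yN\sum_\ell\tau_\ell,\qquad q=\Lambda+\mu\beta.$$
Define $H$ by $(H+2\beta)(1+\beta/u)=1+u$. Then
$$\Lambda=\frac{y^2}2+O(y^3),\qquad q=\frac{y^2}2+O(y^{5/2}),\qquad H=1+y-y^2+O(y^3).\tag{9}$$

**The market.** The bidders are a raider, a *blocker* and a victim, with the following values.

| Slice | Auction | Raider | Blocker | Victim |
|---|---|---|---|---|
| 1 | raider's private | $1$ | $0$ | $0$ |
| 1 | blocker's private | $0$ | $\beta$ | $0$ |
| 1 | victim's private | $0$ | $0$ | $\beta$ |
| 1 | rung $\ell$, for $1\le\ell\le N$ | $y/N$ | $\tau_\ell y/(N\mu)$ | $0$ |
| 2 | raider's private | $\beta$ | $0$ | $0$ |
| 2 | blocker's private | $0$ | $q$ | $0$ |
| 2 | prize | $u$ | $0$ | $H$ |

For small $b$, the raider is the rightful winner of the rungs and the victim is the rightful winner of the prize. Each slice has optimal welfare at most $1+2y$, of which each bidder holds at least $\beta$. So the market is $b$-balanced.

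We use the following fact twice.

(∗) *Suppose a feasible strategy of the raider wins the prize with a bid of at least $H$, and also wins some rung. If $\ell$ is the highest rung it wins, then its multiplier $t$ on slice 1 is less than $\tau_\ell$.*

Indeed, on slice 2 the raider wins value $u+\beta$ and pays at least
$$H(1+\beta/u)=1+u-2\beta(1+\beta/u)\ge1+u-3\beta.$$
Feasibility forces $(1-t)(1+\ell y/N)\ge1-4\beta$. Hence $t\le\ell y/N+4\beta<\tau_\ell$.

**An equilibrium exists.** Let the raider play $(\beta,(H+2\beta)/u)$, the blocker $(\mu,\beta)$, and the victim $(1,1)$.

- The blocker wins everything it values. It pays $q+\beta q$, and its value is at least $q+\beta$, so it is feasible.
- The victim wins its private auction. The prize would cost at least $H+2\beta$, which exceeds the sum of all its values.
- The raider wins the prize and its private auctions, with value and payment both $1+u+\beta$. Without the prize, its value is at most $1+y+\beta$, which is smaller. To improve it therefore needs both the prize and a rung. The prize requires a bid of at least $H$ and rung $\ell$ requires $t\ge\tau_\ell$, so (∗) rules this out.

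**Every equilibrium is inefficient.** Consider any Nash equilibrium.

First, the raider wins the prize. Otherwise the winning bid is at most $H+\beta$, by the victim's feasibility. The strategy $(\beta,(H+2\beta)/u)$ would then win the prize and both of the raider's private auctions. It is feasible, because any rungs it wins only add surplus, and it raises the raider's value.

Second, the raider's bid on the prize is at least $H$. Otherwise the victim would gain by playing $(1,1)$.

Third, the raider wins no rung. Suppose it does, and let $\ell$ be the highest one. By (∗), $t<\tau_\ell$. The blocker loses this rung, so its multiplier on slice 1 is below $\mu$. By switching to $(\mu,\beta)$, the blocker keeps all the value it had and gains rung $\ell$. It pays at most $q+\beta q$ and gets at least $q+\beta$, so the deviation is feasible. This is a contradiction.

By (9), we conclude that
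$$W\le(1+u+\beta)+(q+\beta+\Lambda/\mu)+\beta=1+y+\frac{y^2}2+O(y^{5/2}),$$
$$\mathsf{OPT}=(1+y+2\beta)+(H+\beta+q)=2+2y-\frac{y^2}2+O(y^{5/2}).$$
Thus $2W-\mathsf{OPT}\le\frac32y^2+O(y^{5/2})$. Dividing by $2\,\mathsf{OPT}=4+O(y)$ gives
$$\frac W{\mathsf{OPT}}\le\frac12+\frac38b^{2/3}+O(b^{5/6}).\qquad\square$$
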